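# Adaptive Multilevel Monte Carlo With Optimal Work-Variance Bounds For Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo (MLMC) gives unbiased estimates of the log-likelihood of a latent variable model and of its gradient. Shi and Cornish (2021) proved that these have finite variance and finite expected cost under moment conditions of order above two. We construct an MLMC estimator that chooses its level from the observed importance weights. It needs only second moments and no model-dependent tuning, and its product of cost and variance obeys a non-asymptotic bound with a universal constant. For the log-likelihood, the bound is $C\chi^2(1+\gamma)^2$, where $\chi^2$ is the relative variance of the weights and $\gamma$ is the variational gap. For bounded posterior expectations it is $C(1+\chi^2)$, a rate that neither standard MLMC nor coupled independent Metropolis–Hastings attains. We prove matching lower bounds for all black-box unbiased estimators, and determine the order of the exponent in the expected cost that such a guarantee requires.

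## 1 INTRODUCTION

Fitting a latent variable model $p_\theta(x,z)$ by maximum likelihood requires estimates of
$$\ell(\theta)=\log\int p_\theta(x,z)\,dz$$
and of its gradient, which is a posterior expectation. Importance sampling from a proposal $q$ gives biased estimates of both, as in the Importance Weighted Autoencoder (IWAE) of Burda et al. (2016). Shi and Cornish (2021) removed the bias with randomized MLMC and gave conditions for finite variance and finite expected cost.

The computation needed for a given accuracy is governed by the product of these two quantities (Glynn and Whitt, 1992). During training, one estimator is applied to many data points and parameter values, and the quality of the proposal varies among them in an unknown way. We would therefore like a single estimator whose work-variance product is of the best possible order across all models. Neither finiteness nor a large-sample limit for a fixed model provides this.

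In this paper we construct such an estimator. Section 3 defines it and bounds its work-variance product, under weaker assumptions than both main theorems of Shi and Cornish (2021). Section 4 shows that the bound is sharp up to a constant. In particular, no black-box unbiased estimator stays within a constant factor of the asymptotic variance of importance sampling on all models. The same section shows that a uniform guarantee forces the expected cost to grow polynomially with the weight variance. This rules out the earlier MLMC and coupling estimators. All proofs are in the Appendix.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Setup and Problem Statement

Fix $x$ and $\theta$. Let $\pi$ be the posterior and let $w(z)=p_\theta(x,z)/q(z)$, where $q$ and $\pi$ have the same support. Write $q[g]$ for the mean of $g$ under $q$, and put
$$Z=q[w],\qquad \rho=q[w^2]/Z^2,\qquad \chi^2=\rho-1 .$$

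A *block* is a tuple $B=(z_1,\dots,z_n)$, with weights $w_i=w(z_i)$. It is *fresh* if its entries are new independent draws from $q$. Define
$$S_1(B)=\sum_i w_i,\quad S_2(B)=\Big(\sum_i w_i^2\Big)^{1/2},\quad \bar w(B)=\frac{S_1(B)}n,\quad u(B)=\frac{S_2(B)}{S_1(B)} .$$
Thus $u\in(0,1]$, and $u^{-2}$ is the effective sample size (Kong et al., 1994).

We treat two problems together. Each has a target $I$, a biased estimator $F$, and a function $\xi$ with $q[\xi]=0$:

| Problem | $I$ | $F(B)$ | $\xi$ |
|---|---|---|---|
| (L) | $\log Z$ | $\log\bar w(B)$ | $w/Z-1$ |
| (G) | $\pi[\psi]$ | $\sum_i w_i\psi(z_i)/S_1(B)$ | $(\psi-I)\,w/Z$ |

Here $\psi$ is $\pi$-integrable and may be vector-valued. Taking $\psi=\nabla_\theta\log p_\theta(x,z)$ gives the gradient of $\ell$, by Fisher's identity. With $|\cdot|$ the Euclidean norm and $B$ fresh of size $n$, let
$$\sigma^2=q[|\xi|^2],\qquad e_n=\mathbb E|F(B)-I|^2,\qquad R_b=\sup_{j\ge0}e_{2^jb}.$$
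So $\sigma^2$ is the asymptotic variance of the biased estimator, and $R_b$ is its largest mean squared error over the sample sizes $b,2b,4b,\dots$

For an estimator $T$ that uses $N$ draws from $q$, the *work-variance product* is
$$W=\mathbb E[N]\operatorname{Var}T,\qquad \operatorname{Var}T=\mathbb E|T-\mathbb ET|^2 .$$
The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.2 Unbiased MLMC (Shi and Cornish, 2021)

For a block $B=(B',B'')$ with halves $B'$ and $B''$, the antithetic difference is
$$\Delta(B)=F(B)-\tfrac12\big(F(B')+F(B'')\big).$$
Its expectations telescope over dyadic block sizes (Blanchet and Glynn, 2015). Random truncation of the series gives an unbiased estimator (McLeish, 2011; Rhee and Glynn, 2015).

Shi and Cornish (2021) draw the level from a geometric law with parameter $r$, independently of the weights. For $r$ in a subinterval of $(1/2,3/4)$ determined by the available moments, they prove finite variance and finite expected cost in two cases:

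- Problem (L), if $q[w^{2+\eta}+w^{-\eta'}]<\infty$ for some $\eta,\eta'>0$ (their Theorem 2).
- Problem (G), if $q[w^a+|\psi|^{a'}]<\infty$ with $a>2$ and $a'>(2a+4)/(a-2)$ (their Theorem 3).

Ishikawa and Goda (2021) obtained closely related results.

### 2.3 Other Debiasing Methods

Randomly truncated Taylor series (Blanchet et al., 2015; Moka et al., 2019; Chopin et al., 2024) need only second moments, provided they are tuned using the unknown $Z$ and $\rho$. Chopin et al. (2024, Section 3.1) point out that tuning by a pilot run loses the guarantee of finite variance.

For (G), Middleton et al. (2019) couple particle independent Metropolis–Hastings (PIMH) chains. Deligiannidis et al. (2024) analyze this method with unbounded weights. They give moment conditions for finite variance, and for the efficiency to approach that of self-normalized importance sampling as the number of particles grows in a fixed model.

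For the biased estimator, a uniform bound is known: $ne_n\le4\rho$ whenever $|\psi|\le1$ (Agapiou et al., 2017, Theorem 2.1). We know of no earlier unbiased estimator with $W\le C\rho$ that does not use knowledge of $\rho$.

## 3 ADAPTIVE MLMC ESTIMATOR

### 3.1 Definition

A block of level $k\ge0$ has size $n_k=2^{k+2}$. Let $Q_k$ be the law of a fresh block of that level, and let $\delta_k=Q_k[u]$. Fix a restart probability $\varepsilon\in[0,1/4]$. The estimator has three ingredients.

**A tilted difference.** Let $B=(B',B'')$ have halves of size $m$, and put $d_i=w(z_i')-w(z_i'')$. For $s\in\{\pm1\}^m$, form $B^s$ by exchanging $z_i'$ and $z_i''$ whenever $s_i=-1$. If $d=0$, set $\tilde\Delta(B)=0$. Otherwise draw $s$ with probability $2^{-m}(s\cdot d)^2/|d|^2$ and set
$$\tilde\Delta(B)=\frac{|d|^2}{(s\cdot d)^2}\,\Delta(B^s).$$

**A normalizer.** Let $H(B)=u(B')+u(B'')-u(B)$. Since $S_2(B)\le S_2(B')+S_2(B'')$, we have $0\le H\le2$. Define
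$$h_j=Q_j[H]=2\delta_{j-1}-\delta_j,\qquad \nu_k=\prod_{j=1}^k(1+\varepsilon h_j),\qquad \nu_0=1 .$$
We estimate $1/\nu_k$ by the geometric series method for reciprocals (Blanchet et al., 2015). Draw $G$ with $\mathbb P(G=g)=(2\varepsilon)^g/(1+2\varepsilon)^{g+1}$ for $g\ge0$. Let $V_j$ be the product of $1-H/2$ over $G$ fresh blocks of level $j$. Then define
$$\Gamma_k=\prod_{j=1}^k\big(\text{average of $(k-j+1)^2$ copies of }V_j\big),$$
where all copies are independent.

**A rule for the level.** This is given in Algorithm 1.

> **Algorithm 1** Adaptive multilevel estimator of $I$.
>
> 1. Draw a fresh block $B_0$ of level $0$ and set $T\leftarrow F(B_0)$. Accept $B_0$ with probability $u(B_0)$. If it is not accepted, **return** $T$.
> 2. For $k=1,2,\dots$:
>    - **(a) Double.** Join $B_{k-1}$ and a fresh block of level $k-1$, in uniformly random order, to form $B$. Accept $B_k=B$ with probability $\dfrac{S_1(B_{k-1})S_2(B_{k-1})}{S_1(B)S_2(B)}$.
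>    - **(b) Restart.** If (a) did not accept, then with probability $\varepsilon$ draw a fresh block $B$ of level $k$, and accept $B_k=B$ with probability $u(B)$.
>    - **(c) Update.** If neither step accepted, **return** $T$. Otherwise, using new randomness, add $Y_k=2^k\,\Gamma_k\,\tilde\Delta(B_k)/u(B_k)$ to $T$.

Let $K$ be the last accepted level, with $K=-1$ if there is none, and put $Y_k=0$ for $k>\max(K,0)$. The factor multiplying $\tilde\Delta$ is an inverse probability weight in the sense of Horvitz and Thompson (1952), by the following identity.

**Proposition 1.** *For all $k\ge0$,*
$$\mathbb P(K\ge k,\ B_k\in dB)=2^{-k}\nu_k\,u(B)\,Q_k(dB).$$
*Moreover, $\mathbb E\Gamma_k=1/\nu_k$ and $\mathbb E\Gamma_k^2\le3/\nu_k^2$, and $\Gamma_k$ uses at most $6n_k$ draws on average.*

#### 3.1.1 Implementation Details

The signs can be drawn in linear time. Given $s_1,\dots,s_{i-1}$, choose $s_i=\pm1$ with probability proportional to $(\sum_{j<i}s_jd_j\pm d_i)^2+\sum_{j>i}d_j^2$.

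The output is a linear combination of values of $F$, with coefficients that do not involve $\psi$. The gradient estimator is therefore the derivative of the log-likelihood estimator with samples and coefficients held fixed.

To run the algorithm with *batch size* $b$, treat each group of $b$ draws as one draw. Its weight is the average weight of the group, and its test function value is the self-normalized average of $\psi$ over the group.

### 3.2 Theoretical Guarantees

**Theorem 2.** *In either problem, assume that $\rho$, $\sigma^2$ and $e_b$ are finite. Put $\rho_b=1+\chi^2/b$ and $\Lambda=\min\{1/\varepsilon,\,1+\log\rho_b\}$. Then $R_b<\infty$, Algorithm 1 with batch size $b$ is unbiased for $I$, and*
$$\mathbb EN\le C\,b\,\Lambda\,\rho_b^{3\varepsilon},\qquad \operatorname{Var}T\le\frac Cb(\sigma^2+\chi^2R_b),\qquad W\le C\Lambda\,(\sigma^2+\chi^2R_b).$$
*In particular, $\varepsilon=1/4$ gives $W\le C(\sigma^2+\chi^2R_b)$ for every model, proposal and test function.*

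Let $\gamma_m$ be the gap between $\log Z$ and the IWAE bound with $m$ samples. Thus $\gamma_1=\mathrm{KL}(q\|\pi)$ is the gap of the Evidence Lower Bound (ELBO).

**Corollary 3.** *Take $\varepsilon=1/4$.*

*(i) In (L), let $b=2m$. If $q[w^2]$ and $\gamma_m$ are finite, the estimator is unbiased with finite expected cost, and*
$$W\le C\chi^2(1+\gamma_m)^2 .$$

*(ii) In (G), let $b=1$. If $q[w^2+|\psi|^2+w^2|\psi|^2]<\infty$, the estimator is unbiased with finite variance and finite expected cost. If $|\psi|\le1$, then $W\le C\rho$.*

Both parts weaken the conditions in Section 2.2. Part (i) needs only a second moment and a finite ELBO. By Hölder's inequality, part (ii) covers all exponents with $1/a+1/a'\le1/2$. No parameter depends on these exponents.

To see why the construction works, note that for constant weights step (a) accepts with probability $2^{-3/2}$, the usual choice in randomized MLMC. When one weight dominates, the block tends to keep doubling until that weight is diluted. The deep levels are thus visited mainly on blocks where $\Delta$ can be large.

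For this rule alone, the bound loses a factor $\log\rho$, because up to that many levels contribute to the cost. Restarts reinvest a fixed fraction of that cost in the search for large weights at later levels. The resulting gain $\nu_\infty=\lim_k\nu_k$ multiplies the cost bound and divides the variance bound, so it cancels in $W$.

## 4 OPTIMALITY

A *black-box estimator* has a random seed and reads independent pairs $(w(z_i),\psi(z_i))$. It stops at a stopping time $N\ge1$ and returns a function of the seed and the pairs it has read. A *finite model* is a finitely supported law of $(w,\psi)$ on $(0,\infty)\times[0,1]$. We call the estimator *valid* if it is unbiased with finite expected cost on every finite model. Algorithm 1, the estimators of Section 2.2, and coupled PIMH are all valid.

### 4.1 Sharpness of the Work-Variance Bound

**Theorem 4.** *Fix a valid estimator and $\gamma>0$. Let $(w,\psi)$ equal $(1+(e^\gamma-1)/p,\ 1)$ with probability $p$, and $(1,0)$ otherwise. The following hold as $p\to0$.*

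*(i) In (L), $\gamma_m\to\gamma$ for every fixed $m$, and*
$$\liminf\frac W{\chi^2}\ge\Big(\frac{\gamma}{1-e^{-\gamma}}\Big)^2\ge\Big(1+\frac\gamma2\Big)^2 .$$

*(ii) In (G), $R_b\le1$ and $\sigma^2/\chi^2\to e^{-2\gamma}$, while $\liminf W/\chi^2\ge1$.*

Part (i) matches Corollary 3(i) for every value of the gap. Part (ii) gives $\liminf W/(\sigma^2+\chi^2R_b)\ge1/2$, matching Theorem 2. Since $\gamma$ is arbitrary, $W/\sigma^2$ is unbounded over finite models for every valid estimator, in both problems. The term $\chi^2R_b$ therefore cannot be removed.

### 4.2 Trading off Cost and Efficiency

Consider (G) on finite models. For large $A$, Theorem 2 with $b=1$ and $\varepsilon=C/A$ gives
$$W\le A\rho,\qquad \mathbb EN\le CA\,\rho^{C/A}.$$
The polynomial growth of the cost is necessary, and its exponent has the right order.

**Theorem 5.** *Suppose a valid estimator for (G) satisfies $W\le A\rho$ on all finite models, where $A\ge1$. Then for every $\bar\rho\ge1$ there is a finite model with $\rho\le\bar\rho$ on which*
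$$\mathbb EN\ge\frac cA\,\bar\rho^{\,c/A}.$$

### 4.3 Comparison With Earlier Estimators

**Corollary 6.** *(i) In (G), $W/\rho$ is unbounded over finite models for every valid estimator whose sample size depends only on its seed. The same holds for coupled PIMH with any fixed number of particles.*

*(ii) Fix either estimator of Shi and Cornish (2021), with any starting level and $r\in(1/2,3/4)$. Put $\beta=-\log_2(1-r)\in(1,2)$. In each of (L) and (G), there are finite models indexed by $k$, with $\rho\le2^{k+3}$, on which $W=\Omega(2^{\beta k})$. On the same models, Algorithm 1 with $\varepsilon=1/4$ has $W=O(k^22^k)$ in (L) and $W=O(2^k)$ in (G).*

For the standard choice $r=1-2^{-3/2}$ and bounded test functions, the worst-case product thus falls from at least order $\rho^{3/2}$ to the optimal order $\rho$.

## 5 CONCLUSION

Choosing the MLMC level from the weights gives unbiased estimators of the log-likelihood and its gradient that need no model-dependent tuning, with work-variance bounds that are sharp up to universal constants. Sharpness here is a worst-case statement about black-box estimators, so a method tailored to a known model may do better. We have not optimized the constants or tested the estimator numerically.

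## APPENDIX A: PROOFS FOR SECTION 3

Rescaling the weights changes neither $N$ nor $T-I$, so we assume $Z=1$. Write $f=F-I$, and let $\bar\xi(B)$ be the average of $\xi$ over $B$.

### A.1 Proof of Proposition 1

Start iteration $k$ from the measure $u\,Q_{k-1}$. Since $uS_1S_2=S_2^2$, the blocks accepted in step (a) have density
$$\frac12\cdot\frac{S_2(B')^2+S_2(B'')^2}{S_1(B)S_2(B)}=\frac12u(B)$$
with respect to $Q_k$. The rejected mass is $\delta_{k-1}-\delta_k/2=h_k/2$, so step (b) adds the density $\varepsilon h_ku/2$. One iteration therefore acts on measures by
$$u\,Q_{k-1}\longmapsto\tfrac12(1+\varepsilon h_k)\,u\,Q_k. \tag{1}$$
The first claim follows by induction. As $1+\varepsilon h_k\le3/2$, it also gives $\mathbb P(K\ge k)\le(3/4)^k$, so the algorithm terminates almost surely.

Summing a geometric series gives
$$\mathbb EV_j=\frac1{1+2\varepsilon-2\varepsilon(1-h_j/2)}=\frac1{1+\varepsilon h_j}.$$
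Since $V_j\in[0,1]$, its relative variance is at most $1/\mathbb EV_j-1\le1/2$. By independence, $\mathbb E\Gamma_k=1/\nu_k$ and
$$\nu_k^2\,\mathbb E\Gamma_k^2\le\prod_{l\ge1}\Big(1+\frac1{2l^2}\Big)\le e^{\pi^2/12}<3 .$$
Finally, $\mathbb EG=2\varepsilon\le1/2$, so the expected number of draws is at most $n_k\sum_{l\ge1}l^22^{-l}=6n_k$. ∎

### A.2 Auxiliary Lemmas

In this subsection $b=1$, $R=R_1$, and the assumptions of Theorem 2 hold.

**Lemma 7 (the biased estimator).** *Let $B$ be fresh of size $m\in\{4,8,\dots\}$. Then*
$$|f(B)|^2\le C|\bar\xi(B)|^2(1+\bar w(B))^{-3/2}\quad\text{whenever }\bar w(B)\ge1/8, \tag{2}$$
$$\mathbb E\big[|f(B)|^2;\ \bar w(B)<1/8\big]\le2e_{m/2}\min\{1,16\chi^2/m\}^2. \tag{3}$$
*Consequently $e_{2^j}\to0$, $R<\infty$, and $e_4\le C(\sigma^2+\chi^2R)$.*

*Proof.* In (G) we have $f=\bar\xi/\bar w$, which gives (2). In (L) we have $\bar\xi=\bar w-1$, and (2) holds because $(\log y)^2(1+y)^{3/2}/(y-1)^2$ is bounded on $[1/8,\infty)$.

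In both problems $F(B)$ lies on the segment joining $F(B')$ and $F(B'')$. Hence
$$|f(B)|^2\le|f(B')|^2+|f(B'')|^2 .$$
This holds for every even size, so all $e_{2^j}$ are finite.

If $\bar w(B)<1/8$, each quarter of $B$ has average weight below $1/2$. For a given quarter this has probability at most $16\chi^2/m$, by Chebyshev's inequality. The two quarters of $B$ inside $B''$ are independent of each other and of $B'$, and likewise with the halves exchanged. This proves (3).

Together, (2) and (3) give
$$e_m\le C\sigma^2/m+2e_{m/2}\min\{1,16\chi^2/m\}^2 .$$
The coefficient of $e_{m/2}$ is eventually below $1/2$, so $e_{2^j}\to0$ and $R<\infty$. At $m=4$ the coefficient is at most $8\chi^2$, which gives the last claim. ∎

**Lemma 8 (one level).** *Let $k\ge1$, let $B=(B',B'')\sim Q_k$, and let $g$ be a nonnegative function. Then $\mathbb EY_k=Q_k[F]-Q_{k-1}[F]$ and*
$$\mathbb E\big[|Y_k|^2g(\bar w(B_k));\ K\ge k\big]\le\frac{3\cdot2^k}{\nu_k}\,\mathbb E\big[g(\bar w(B))\,u(B)\,|f(B')|^2\big].$$

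*Proof.* Put $\eta=(S_1(B')-S_1(B''))/S_1(B)$ and $y=(F(B')-F(B''))/2$. In (G), $\Delta=\eta y$. In (L), $\eta=\tanh y$ and $0\le\Delta=\log\cosh y\le y\tanh y$. In both cases,
$$|\Delta(B)|^2\le\eta^2|y|^2\le\tfrac12\eta^2\big(|f(B')|^2+|f(B'')|^2\big).$$

For the block $B^s$ we have $\eta=s\cdot d/S_1(B)$. In particular $\Delta(B^s)=0$ when $s\cdot d=0$, so
$$\mathbb E[\tilde\Delta(B)\mid B]=2^{-m}\sum_s\Delta(B^s),\qquad m=n_{k-1}.$$
The weights are positive, so $|d|^2\le S_2(B)^2$. Since also $(B^s)''=(B^{-s})'$, we obtain
$$\mathbb E\big[|\tilde\Delta(B)|^2\mid B\big]\le u(B)^2\,2^{-m}\sum_s|f((B^s)')|^2 .$$
Each map $B\mapsto B^s$ preserves $Q_k$, $u$ and $\bar w$. Both claims now follow from Proposition 1 and the independence of $\Gamma_k$. ∎

Let $\kappa$ be the least $k\ge0$ with $n_k\ge\rho$. Then $\kappa\le\log_2\rho$.

**Lemma 9 (cost).** *We have $\nu_\infty\le e^4\nu_\kappa\le e^4\rho^{3\varepsilon}$ and $\mathbb EN\le C\Lambda\nu_\infty$.*

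*Proof.* On a block of size $n$, $u=u\bar w+u(1-\bar w)\le S_2/n+|1-\bar w|$. Hence $\delta_k\le2\sqrt{\rho/n_k}$ and $\sum_{k\ge\kappa}\delta_k<7$. Using $h_j\le2\delta_{j-1}$ gives $\nu_\infty/\nu_\kappa\le e^{14\varepsilon}\le e^4$. Also $\nu_\kappa\le(1+2\varepsilon)^\kappa\le\rho^{3\varepsilon}$.

Charge to each accepted level $k$ the draws for $\Gamma_k$ and for steps (a) and (b) of the next iteration. Their expected number is at most $8n_k$. By Proposition 1,
$$\mathbb EN\le4+32\sum_{k\ge0}\nu_k\delta_k .$$
The sum is at most $(\kappa+7)\nu_\infty$.

For a second bound when $\varepsilon>0$, iterate $\delta_{j-1}=(h_j+\delta_j)/2$ to get $\delta_k=\sum_{j>k}2^{k-j}h_j$. Since $\nu_k$ is nondecreasing,
$$\sum_{k\ge0}\nu_k\delta_k=\sum_{j\ge1}h_j\sum_{k<j}2^{k-j}\nu_k\le\sum_{j\ge1}h_j\nu_{j-1}=\frac{\nu_\infty-1}\varepsilon .$$
Taking the smaller bound proves the claim. ∎

**Lemma 10 (remaining levels).** *For $k\ge\kappa$,*
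$$\mathbb E\big[(K-k+1)^2\mid K\ge k,\ B_k\big]\le C\big(1+\bar w(B_k)\big).$$

*Proof.* Condition on $K\ge k$ and on $B_k$, and write $S=S_1(B_k)$ and $v=1+\bar w(B_k)$. Let $a_j$ be the probability that step (a) accepts at all the levels $k+1,\dots,j$, with $a_k=1$.

The acceptance probabilities telescope, and $S_2$ increases when a block is extended. Hence $a_j\le\mathbb E[S/(S+S')]$ for $j>k$, where $S'$ is a sum of $n_j-n_k\ge n_j/2$ fresh weights. Chebyshev's inequality gives $\mathbb P(S'<n_j/4)\le8\chi^2/n_j$. Since $\chi^2\le n_k$,
$$a_j\le\frac{4S+8\chi^2}{n_j}\le8v\,2^{k-j}.$$

Suppose step (a) first fails at level $j$, which has probability at most $a_{j-1}$. Given this, $B_j$ has the sub-probability law $\varepsilon u\,Q_j$. By (1) and Lemma 9, level $l\ge j$ is then accepted with probability $\varepsilon2^{j-l}(\nu_l/\nu_j)\delta_l\le C2^{j-l}$. The conditional probability of $K\ge l$ is therefore at most
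$$a_l+C\sum_{j=k+1}^la_{j-1}2^{j-l}\le Cv\,(l-k+1)\,2^{k-l}.$$
Multiplying by $2(l-k)+1$ and summing over $l\ge k$ proves the lemma. ∎

**Lemma 11 (summability under second moments).** *For each $m$, let $B=(B',B'')$ be fresh of size $2m$, and put*
$$J_m=m\,\mathbb E\big[(1+\bar w(B))\,u(B)\,|f(B')|^2\big].$$
*Then $\sum_{k\ge\kappa}J_{n_k}\le C(\sigma^2+\chi^2R)$.*

*Proof.* All sums over $m$ below run through $n_\kappa,n_{\kappa+1},\dots$, so $m\ge\max(4,\rho)$. We split $J_m$ according to the value of $\bar w(B')$.

*Case $\bar w(B')<1/8$.* Here $(1+\bar w(B))u(B)\le17/16+\bar w(B'')/2$. The right side is independent of $B'$ and has mean below $2$. By (3), this case contributes at most $CR\chi^4/m$ to $J_m$. The sum over $m$ is at most $CR\chi^4/\rho\le CR\chi^2$.

*Case $\bar w(B')\ge1/8$.* Here $1+\bar w(B)\le17\bar w(B)$, and $\bar w(B)u(B)=S_2(B)/(2m)$. By (2), this case contributes at most a constant times
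$$\mathbb E\big[S_2(B)\,|\bar\xi(B')|^2(1+\bar w(B'))^{-3/2}\big]. \tag{4}$$

Put $t=\sqrt{\rho m}$ and $\varphi(w)=\min(w^2/t,w)$, so that $m\,q[\varphi(w)]\le t$. Separate the weights at $t$ and use $\sqrt y\le t+y/t$ to get
$$S_2(B)\le\Big(\sum_{w_i\le t}w_i^2\Big)^{1/2}+\sum_{w_i>t}w_i\le t+\sum_{i=1}^{2m}\varphi(w_i).$$

Since $\mathbb E|\bar\xi(B')|^2=\sigma^2/m$, the term $t$ and the entries of $B''$ together contribute at most $2t\sigma^2/m$ to (4). For an entry $i\le m$ of $B'$, use
$$|\bar\xi(B')|^2\le\frac2{m^2}\Big(|\xi_i|^2+\Big|\sum_{j\le m,\,j\ne i}\xi_j\Big|^2\Big),\qquad \bar w(B')\ge\frac{w_i}m,\qquad \varphi(w_i)\le w_i .$$
The inner sum is independent of $z_i$ and has second moment at most $m\sigma^2$. So the entries of $B'$ contribute at most
$$\frac{2t\sigma^2}m+2\,q\Big[|\xi|^2\,\frac wm\Big(1+\frac wm\Big)^{-3/2}\Big].$$
Thus (4) is at most
$$4\sigma^2\sqrt{\rho/m}+2\,q\Big[|\xi|^2\min\big\{w/m,\sqrt{m/w}\big\}\Big].$$

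For each $w>0$, the sum of the minimum over dyadic $m$ is bounded by a universal constant. So is the sum of $\sqrt{\rho/m}$ over dyadic $m\ge\rho$. This case therefore contributes at most $C\sigma^2$ in total. ∎

### A.3 Proof of Theorem 2

Batching replaces $(\chi^2,\sigma^2,R_1)$ by $(\chi^2/b,\sigma^2/b,R_b)$ and multiplies the number of draws by $b$. It therefore suffices to take $b=1$. Put $M=\sigma^2+\chi^2R$ and $Y_0=f(B_0)$, so that $T-I=\sum_{k\ge0}Y_k$. We claim that
$$\mathbb E\Big(\sum_{k\ge0}|Y_k|\Big)^2\le\frac{CM}{\nu_\infty}. \tag{5}$$

*Levels $k\le\kappa$.* If $\kappa=0$, then $\nu_\infty\le e^4$, and $\mathbb E|Y_0|^2=e_4\le CM$ by Lemma 7.

If $\kappa\ge1$, then $\rho>4$ and $2^\kappa<\rho/2\le\chi^2$. Use Lemma 8 with $g=1$, or $e_4\le R$ when $k=0$. Together with $\nu_\kappa\le(3/2)^{\kappa-k}\nu_k$, this gives
$$\mathbb E|Y_k|^2\le\frac{3\cdot2^kR}{\nu_k}\le3\Big(\frac34\Big)^{\kappa-k}\frac{\chi^2R}{\nu_\kappa}\qquad(0\le k\le\kappa).$$
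By Minkowski's inequality and Lemma 9, $\mathbb E(\sum_{k\le\kappa}|Y_k|)^2\le CM/\nu_\infty$.

*Levels $k>\kappa$.* By the Cauchy–Schwarz inequality,
$$\Big(\sum_{\kappa<k\le K}|Y_k|\Big)^2\le\frac{\pi^2}6\sum_{\kappa<k\le K}(K-k+1)^2|Y_k|^2 .$$
Given $K\ge k$ and $B_k$, the variables $Y_k$ and $K$ are independent. Apply Lemma 10, and then Lemma 8 with $g(y)=1+y$. The expectation of the right side is at most $C\sum_{k>\kappa}J_{n_{k-1}}/\nu_k$. By Lemmas 9 and 11, this is at most $CM/\nu_\infty$. This proves (5).

By (5) we may take expectations term by term. Lemmas 8 and 7 give $\mathbb ET=\lim_kQ_k[F]=I$. We have now shown that
$$\operatorname{Var}T\le CM/\nu_\infty,\qquad \mathbb EN\le C\Lambda\nu_\infty,\qquad 1\le\nu_\infty\le e^4\rho^{3\varepsilon},$$
and these imply all three bounds. ∎

### A.4 Proof of Corollary 3

(i) Let $B=(B',B'')$ be fresh of size $2n$, and let $f^\pm$ be the positive and negative parts of $f$. From $(\log^+y)^2\le y$ we get $\mathbb E[f^+(B)^2]\le1$. From $\log^+y\le y/e$ we get $\mathbb Ef^-(B')\le\gamma_n+1/e$. Moreover,
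$$f^-(B)\le\log2+\min\{f^-(B'),f^-(B'')\}.$$
The square of the minimum is at most the product of its two independent arguments. Hence
$$e_{2n}\le1+(\log2+\gamma_n+1/e)^2\le3(1+\gamma_n)^2 .$$
Since $\Delta\ge0$ in (L), we have $\gamma_{2n}\le\gamma_n$. So $R_{2m}\le3(1+\gamma_m)^2$, and Theorem 2 applies with $\sigma^2=\chi^2$.

(ii) The assumption makes $\rho$, $\sigma^2$ and $e_1$ finite. If $|\psi|\le1$, then $\sigma^2\le4\rho$ and $R_1\le4$. ∎

## APPENDIX B: PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4

The argument uses a rare contamination, in the spirit of Bahadur and Savage (1956).

Here $Z=e^\gamma$, and direct computation gives $p\chi^2\to(1-e^{-\gamma})^2$. In (L), $I=\gamma$. The IWAE bound lies between $0$ and $mp\log(1+(e^\gamma-1)/p)$, so $\gamma_m\to\gamma$. In (G), we have $R_b\le1$, $I\to1-e^{-\gamma}$ and $p\sigma^2\to e^{-2\gamma}(1-e^{-\gamma})^2$. In either problem let $I_*$ be the limit of $I$. It suffices to show that $\liminf pW\ge I_*^2$.

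Run the estimator with the same seed on the constant sequence $(1,0),(1,0),\dots$, obtaining $N_0$ and $T_0$. By validity, $\mathbb ET_0=0$ and $1\le\mathbb EN_0<\infty$.

Let $\mathcal E$ be the event that the heavy atom occurs among the first $N_0$ terms of the actual sequence. Then $\mathbb P(\mathcal E)\le p\,\mathbb EN_0$, and the two runs agree outside $\mathcal E$. By dominated convergence,
$$\mathbb E[T;\mathcal E]=I-\mathbb E[T_0(1-p)^{N_0}]\to I_*,\qquad \mathbb EN\ge\mathbb E[N_0(1-p)^{N_0}]\to\mathbb EN_0 .$$
The Cauchy–Schwarz inequality gives
$$\operatorname{Var}T\ge\frac{\mathbb E[T;\mathcal E]^2}{p\,\mathbb EN_0}-I^2,$$
so $\liminf pW\ge I_*^2$. Finally, $\gamma/(1-e^{-\gamma})=\frac\gamma2+\frac\gamma2\coth\frac\gamma2\ge1+\frac\gamma2$. ∎

### B.2 A Lower Bound at One Scale

For $j\ge0$, let atom $j$ be the pair $(w,\psi)=(200^j,\ j\bmod2)$, and put $p_j=2^{-j-2}$. For $k\ge1$ and $t\in\{0,\frac12,1\}$, define a finite model $P_{k,t}$ with the following masses:

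- $p_j$ on atom $j$, for $1\le j<k$;
- $tp_k$ on atom $k$;
- the remainder, which is at least $3/4$, on atom $0$.

Write $P_k=P_{k,1}$, with expectation $\mathbb E_k$. In a finite model, $\rho\le(\max w)/Z$ is at most the reciprocal of the mass of the heaviest atom. So $\rho\le2^{k+3}$ under $P_{k,t}$.

Fix a valid estimator for either problem, and put $v_k=1+\max_t\operatorname{Var}_{P_{k,t}}T$. Let $M_i$ be the largest atom index among the first $i$ draws, with $M_0=0$.

**Lemma 12.** *For every $k\ge1$,*
$$\frac{2^k}{v_k}\le C\sum_{i=1}^{2^k}\Big\{\frac i{2^k}\,P_k(N\ge i)+P_k(N\ge i,\ M_{i-1}=k)\Big\}. \tag{6}$$

*Proof.* We may assume $v_k<\infty$. Let $I_t$ and $Z_t$ be the target and the mean weight under $P_{k,t}$. We first check that
$$|I_0-2I_{1/2}+I_1|\ge\tfrac12,\qquad |I_t-I_0|\le5. \tag{7}$$
Atom $k$ contributes $t\,100^k/4$ to $Z_t$, and the lighter atoms contribute at most $100^k/99$. So in every model of the family, the heaviest atom present has posterior mass above $9/10$. As $\psi$ alternates, (7) follows in (G). In (L), it follows from $12Z_0\le Z_{1/2}\le Z_1\le2Z_{1/2}$ and $Z_1\le101Z_0$.

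Put $n=2^k$ and $y=p_k/P_k(\text{atom }0)\le1/(3n)$. Let $J$ and $J_0$ count the draws of atoms $k$ and $0$ up to time $N$. The stopped run under $P_{k,t}$ has density
$$L_t=t^J\big(1+(1-t)y\big)^{J_0}$$
with respect to the stopped run under $P_k$, where $0^0=1$.

Following the method of Barankin (1949), we test $T$ against a combination of likelihood ratios. Let
$$D=L_0-2L_{1/2}+L_1,\qquad \bar L=L_0+2L_{1/2}+L_1\ge\max(1,|D|).$$
By unbiasedness, (7) and the Cauchy–Schwarz inequality,
$$\tfrac14\le\big(\mathbb E_k[(T-I_0)D]\big)^2\le\mathbb E_k[(T-I_0)^2\bar L]\;\mathbb E_k[D^2/\bar L]\le100\,v_k\,\mathbb E_k\min(\bar L,D^2).$$

We split the last expectation into three parts.

- *$N>n$.* This event depends only on the seed and the first $n$ draws, on which all likelihood ratios are at most $(1+y)^n\le e^{1/3}$. Hence $\mathbb E_k[L_t;N>n]=P_{k,t}(N>n)\le e^{1/3}P_k(N>n)$.
- *$N\le n$ and $J\le1$.* If $J=0$, then $D=(1+y)^{J_0}-2(1+y/2)^{J_0}+1$. If $J=1$, then $D=1-(1+y/2)^{J_0}$. In both cases $|D|\le CN/n$.
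- *$N\le n$ and $J\ge2$.* Here $\bar L\le4e^{1/3}$.

It follows that
$$\frac1{v_k}\le C\Big\{\frac{\mathbb E_k[\min(N,n)^2]}{n^2}+P_k(J\ge2,\ N\le n)\Big\}.$$
For the first term, $\mathbb E_k[\min(N,n)^2]\le2\sum_{i\le n}iP_k(N\ge i)$. For the second, sum over the time $i$ at which atom $k$ is drawn for the second time. The event $\{N\ge i,\ M_{i-1}=k\}$ is independent of draw $i$, so
$$P_k(J\ge2,\ N\le n)\le p_k\sum_{i\le n}P_k(N\ge i,\ M_{i-1}=k).$$
Multiplying by $n$ gives (6). ∎

### B.3 Proof of Theorem 5

Let $l>k$, with $y$ as in the proof of Lemma 12. The model $P_{l,t}$ gives atoms $1,\dots,k$ the same masses as $P_k$ does. Since $\sum_{j>k}p_j=p_k$, it gives atom $0$ at least $1-y$ times its mass under $P_k$. So every event $\mathcal E$ determined by the seed and the first $2^k$ draws satisfies
$$P_{l,t}(\mathcal E)\ge(1-y)^{2^k}P_k(\mathcal E)\ge\tfrac23P_k(\mathcal E).$$

We may therefore replace $P_k$ by $P_{l,t}$ in (6) and sum over $k<l$. For fixed $i$, we have $\sum_{k:2^k\ge i}i2^{-k}\le2$, and the events $\{M_{i-1}=k\}$ are disjoint. Writing $s_l=\sum_{k=1}^l2^k/v_k$, we obtain
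$$s_{l-1}\le C\sum_{i\ge1}P_{l,t}(N\ge i)=C\,\mathbb E_{P_{l,t}}N\qquad\text{for all $l\ge2$ and all $t$}. \tag{8}$$

Now use the hypothesis $W\le A\rho$. Since $N\ge1$, it gives $v_1\le1+16A$, so $s_1\ge c/A$. For $l\ge2$, together with (8) and $s_{l-1}\le2^l$, it gives
$$v_l\le1+\frac{CA2^l}{s_{l-1}}\le\frac{CA2^l}{s_{l-1}},$$
after enlarging $C$. Thus $s_l=s_{l-1}+2^l/v_l\ge(1+c/A)s_{l-1}$. By (8),
$$\mathbb E_lN\ge\frac cA\Big(1+\frac cA\Big)^{l-2}.$$
If $\bar\rho\ge32$, take $l=\lfloor\log_2\bar\rho\rfloor-3$ and decrease $c$ to obtain the claim. If $\bar\rho<32$, the claim follows from $N\ge1$ when $c$ is small. ∎

### B.4 Proof of Corollary 6

(i) By Theorem 5, it suffices to show that $\mathbb EN=O(1+\log\rho)$ uniformly over finite models. This is immediate if $N$ depends only on the seed.

Coupled PIMH with $b$ particles uses $b(\tau+1)$ draws, where $\tau$ is the meeting time. Let $X$ be the average of $b$ independent copies of $w/Z$, and let $a(y)=\mathbb E\min(1,X/y)$ be the acceptance probability from a state of weight $y$. Deligiannidis et al. (2024, Proposition 4.1) show that $\mathbb P(\tau>j)\le\mathbb E[(1-a(X))^j]$ for all $j\ge1$. Hence $\mathbb E\tau\le\mathbb E[1/a(X)]$.

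We have $a(y)\ge\mathbb P(X\ge y)$. Jensen's inequality under the size-biased law of $X$ also gives
$$a(y)\ge\mathbb E\frac X{X+y}\ge\frac1{\mathbb EX^2+y}\ge\frac1{\rho+y}.$$
The function $y\mapsto\mathbb P(X\ge y)$, evaluated at $X$, stochastically dominates a uniform variable on $[0,1]$. Therefore
$$\mathbb E\tau\le\mathbb EX+\int_0^1\min(\rho,1/s)\,ds=2+\log\rho .$$

(ii) For these estimators $N$ is independent of the draws, and $\mathbb P(N\ge i)=O(i^{-\beta})$. Independence gives $P_k(N\ge i,\ M_{i-1}=k)\le ip_k\,\mathbb P(N\ge i)$. By (6),
$$\frac{2^k}{v_k}=O\Big(2^{-k}\sum_{i\le2^k}i^{1-\beta}\Big)=O(2^{(1-\beta)k}).$$
So $v_k=\Omega(2^{\beta k})$. Since $N\ge1$, one of the three models $P_{k,t}$ has $W=\Omega(2^{\beta k})$.

On these models $\sigma^2\le\rho\le2^{k+3}$. Moreover $R_1\le(k\log200)^2$ in (L), and $R_1\le1$ in (G). The bounds for Algorithm 1 follow from Theorem 2. ∎
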